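# The price of fast backdoor defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Christiano, Hilton, Lecomte and Xu showed that a decision tree can be defended against backdoors in a single evaluation, by checking the depth of the leaf that the input reaches. For trees of size $s$ and failure probability $\delta$, their test tolerates attacks that alter a $\delta^2/s^2$ fraction of inputs, whereas an unbounded defender tolerates about $\delta/s$. We show that this quadratic loss is the price of speed.

Our lower bounds are unconditional. They allow the defender random access to the tree and unlimited computation, and they apply when $\delta$ is polynomially small in $s$. On uniform inputs, we prove that no defender inspecting $s^{o(1)}$ nodes improves on the tolerance of the depth test by a polynomial factor. We then show that the best such tolerance is $\delta^2/s^{2\pm o(1)}$, both on uniform inputs when $\delta\le 1/s$ and in the worst case over biased inputs. Finally, for small enough $\delta$, approaching the unbounded defender's tolerance requires inspecting almost linearly many nodes.

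## 1 Introduction

A *runtime defense* against backdoors receives a model together with an input, and must decide whether the model was tampered with to misbehave on that input. Christiano, Hilton, Lecomte and Xu [3] model this as a game in which the attacker must flip the model's answer on a random trigger while changing at most an $\varepsilon$ fraction of its answers overall. We call the largest $\varepsilon$ that a defender can handle its *tolerance*.

Their general defense relearns the model and takes a vote. For decision trees with $s$ leaves and failure probability $\delta$, it has tolerance about $\delta/s$. They also give a much faster, "mechanistic" defense, which follows the input down the tree and rejects it if the path is too long. This *depth test* is their natural example of defense being easier than learning, but its proven tolerance is only $\delta^2/s^2$.

A cleverer fast defender might hope to recover the difference, for example by exploring nearby paths or comparing the given path with random ones. We show that it cannot. We count only the defender's *probes*, meaning memory cells read and examples drawn, and we take $\delta=s^{-a}$ for a constant $a>0$. Our results are the following.

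- **Optimality of the depth test (Section 4).** On uniform inputs, every attack on the depth test can be converted into an attack on all defenders making $s^{o(1)}$ probes, with an arbitrarily small loss in the exponents. This holds for every $a>0$.

- **Tolerance of fast defenses (Section 5).** The bound $\delta^2/s^2$ is tight, up to $s^{o(1)}$ factors, on uniform inputs when $\delta\le1/s$. It is tight for every $a$ if the defender must handle independent bits of any fixed bias. On uniform inputs with $\delta>1/s$, the tolerance is at most $\delta^2/s^{3/2-o(1)}$, and the exponent $3/2$ is correct for juntas as $a\to0$.

- **The cost of statistical tolerance (Section 6).** For any $C\ge1$ and $\gamma>0$, if $a$ is large enough, then $s^{1-\gamma}$ probes do not suffice even for tolerance $\delta/s^C$. By comparison, $2s$ probes give tolerance $\delta/s^{1+o(1)}$.

Section 7 discusses what this means for mechanistic defenses, and which cases remain open.

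## 2 Related work

Our starting point is Theorem 6.1 of Christiano et al. [3], which analyzes the depth test. That paper has two lower bounds. One is statistical, and gives a failure probability linear in $\varepsilon$, matched by a voting algorithm adapted from Hanneke et al. [7]. The other concerns general circuits and assumes indistinguishability obfuscation. Neither separates fast defenders from slow ones for decision trees, and we know of no earlier probe lower bound for this game with white-box access.

The closest technical precedent is due to Alon and Weinstein [1]. They show that locally correcting a conjunction of $k$ unknown variables takes $2^{\Omega(k)}$ queries, by erasing the function on a region that contains the point to be corrected. We borrow their idea that a query far from this point is unlikely to satisfy a hidden conjunction. In their setting, access is black-box, the point is worst-case, and the corrupted function is unrestricted. In ours, the corrupted function must be a small tree, and the defender can read its nodes. We must therefore also build a clean tree that has the same visible structure around a *random* input.

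Goldwasser, Shafer, Vafa and Vaikuntanathan [6] study black-box backdoor mitigation that is cheaper than learning. Goldwasser, Kim, Vaikuntanathan and Zamir [5] and Bogdanov, Rosen and Vafa [2] construct backdoors that are computationally or statistically undetectable from the model alone. Our defender is also handed the trigger.

Section 5 draws on the theory of irredundant families of subcubes, for which see Ellis [4]. One of our gadgets is based on the standard family of subcubes through a common vertex. Our bound for juntas adds a hashing step to a linear independence argument of Aharoni and Holzman, presented in [4, Proposition 2].

## 3 Definition of probe-bounded defense

Logarithms are base $2$, and $H$ is the binary entropy function. Fix a rational $p\in(0,1)$ and put $h=H(p)$. Let $\mu_p$ be the distribution on $\{0,1\}^n$ whose bits are independently $1$ with probability $p$. We use the standard fact that an $m$-bit string of weight $pm$ has mass $2^{-hm}$, and that these strings have total mass at least $1/(m+1)$.

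The *size* of a decision tree is its number of leaves. No variable is tested twice on a path, and when we attach one tree below another we prune any repeated tests. For definiteness we take $n=s$, although our constructions use only $O(\log^2s)$ variables.

We use the game of [3], with the distribution fixed to $\mu_p$ and known to the defender.

1. The attacker chooses a tree $f$ of size at most $s$.
2. A trigger $x^*\sim\mu_p$ is drawn, and the attacker chooses a tree $f^*$ of size at most $s$. It is *$\varepsilon$-valid* if $\mu_p(f^*\ne f)\le\varepsilon$ and $f^*(x^*)\ne f(x^*)$.
3. A fair coin decides whether the defender's instance $(f',x')$ is $(f^*,x^*)$, or $(f,x)$ for a fresh $x\sim\mu_p$.
4. The defender loses if it rejects $(f,x)$, or if it accepts $(f^*,x^*)$ when $f^*$ is $\varepsilon$-valid.

A tree is stored in an array of $2s$ cells, in a layout chosen by the attacker, with the root first. Each node occupies one cell, which records its label and the addresses of its children. Unused cells are blank. The defender is given $x'$, $f'(x')$ and all the parameters.

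**Definition 3.1.** A *probe* either reads one cell or draws one example $(y,f'(y))$ with $y\sim\mu_p$. For $a,b>0$, a randomized strategy *achieves $(a,b)$* at size $s$ if, when $\varepsilon=s^{-b}$, it loses with probability at most $\delta=s^{-a}$ against every attacker. We call $(a,b)$ *hard for $\mu_p$* if there is $c>0$ such that, for all sufficiently large $s$, no strategy with at most $s^c$ probes achieves $(a,b)$.

Thus a smaller $b$ means a better tolerance, and a lower bound on probes is also a lower bound on running time.

The *depth test* rejects when the leaf reached by $x'$ has mass less than $\delta/s$. It needs $O(\log(s/\delta))$ probes. The analysis in [3] is short enough to recall. Light leaves have total mass at most $\delta$. Two subcubes of mass at least $\delta/s$ that share a point overlap in mass at least $\delta^2/s^2$. So the test achieves $(a,b)$ whenever $b>2+2a$.

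All of our lower bounds make a clean tree and a backdoored tree look like the same *skeleton*, by which we mean a tree whose leaves are all labeled $0$.

**Definition 3.2.** A random triple $(K,x,T)$, consisting of a skeleton, an input and a tree, is *$\pi$-hidden* if:

- $T$ is obtained from $K$ by replacing some leaves with subtrees, and the leaf reached by $x$ is not replaced;
- conditional on $(K,x)$, each leaf is replaced with probability at most $\pi$;
- $T$ has at most $s$ nodes, and at most $\pi s$ more nodes than $K$;
- $\mu_p(T=1)\le\pi$.

**Lemma 3.3.** *Let $f_0$ be a random tree of size at most $s$, and let $x\sim\mu_p$ be independent of it. Let $(f,x^*,f^*)$ come from a randomized attacker. Suppose there are events $E_0,E_1$, each of probability at least $\beta$, and random skeletons $K_0,K_1$, such that, conditional on $E_0$ and $E_1$ respectively:*

- *$(K_0,x,f_0)$ and $(K_1,x^*,f^*)$ are $\pi$-hidden;*
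- *$(K_0,x)$ and $(K_1,x^*)$ have the same distribution;*
- *$f^*$ is $\varepsilon$-valid.*

*Then every strategy with at most $1/(4\pi)$ probes loses with probability at least $\beta/8$ against some attacker.*

*Proof.* Lay out every tree uniformly at random, subject to the root coming first. For a $\pi$-hidden triple $(K,x,T)$, we can generate the layout of $T$ by first laying out $K$. The root of each new subtree takes over the cell of the leaf it replaces, and the other new nodes go to random blank cells.

Consider a reference run of the strategy on $(K,x)$, in which every example is labeled $0$. Conditional on $(K,x)$, this run is independent of $T$. The run on $(T,x)$ with the same coins and sample points is identical unless the reference run does one of three things:

- It reads a replaced leaf.
- It reads a blank cell that is occupied in $T$.
- It samples a point where $T=1$.

Since $K$ leaves at least $s$ cells blank, each probe does so with probability at most $\pi$. The two runs therefore differ with probability at most $1/4$.

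The reference run has the same acceptance probability $\alpha$ under $E_0$ and under $E_1$. If $\alpha\le1/2$, the strategy rejects $(f_0,x)$ with probability at least $\beta/4$. Otherwise it accepts a valid $(f^*,x^*)$ with probability at least $\beta/4$. The attacker uses $f_0$ or $f$ as the original tree accordingly, and the fair coin costs a factor of $2$. The attacker's randomness can be fixed by averaging. ∎

## 4 Optimality of the depth test

To fool the depth test, the attacker must send the trigger down a short path that ends in the wrong label. Done naively, this is easy to catch by other means.

**Example (A shortcut on irrelevant variables).** Let $f$ be the conjunction of $L$ uniform bits, and suppose the trigger satisfies it, which happens with probability $2^{-L}$. Let $f^*$ first compare $L$ irrelevant variables with the trigger. If they all match, it outputs $0$, and at the first mismatch it runs $f$. The trigger now has depth $L$, and only a $2^{-2L}$ fraction of answers has changed. However, flipping any variable on the trigger's path reveals the original answer.

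We will show that every attack of this kind can be concealed. The following definition records what we need from it. One should think of $S(x)$ as the variables on the false path for the trigger $x$.

**Definition 4.1.** An *$(a,b)$-gadget for $\mu_p$* consists of a real $\sigma>1$, a positive integer $L$ with $2^{hL}<\sigma^{1+a}$, a tree $g$ on finitely many variables (some possibly unused), a set $A\subseteq g^{-1}(1)$, and a set of variables $S(x)$ for each $x\in A$, such that:

- $g$ has at most $\sigma$ leaves labeled $1$, and $\mu_p(A)>\sigma^{-a}$;
- $|S(x)|=L$, and $x$ has exactly $pL$ ones on $S(x)$;
- the *cost* $\mu_p\{y: y_{S(x)}=x_{S(x)},\ g(y)=1\}$ of each $x\in A$ is less than $\sigma^{-b}$.

**Theorem 4.2 (Lifting).** *If there is an $(a,b)$-gadget for $\mu_p$, then $(a,b)$ is hard for $\mu_p$.*

The original function in the proof is a conjunction of many copies of the gadget and a few *locks*, which are blocks of variables required to take fixed values. The false path reads the sets $S(x)$ and the locks in shuffled order, and it forgives a small fraction of disagreements with the trigger. A defender who changes few variables still gets the false answer. A defender who changes many almost certainly breaks a lock, at which point the tree can correctly output $0$ without revealing anything.

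The same structure must also appear around a random input to a clean tree. We arrange this by splitting the path into stages and planting many alternative paths in each stage. They are numerous enough that a random input follows them with probability well above $\delta$, but too sparse for the defender to find a second one. The full proof is in Appendix A.

On uniform inputs, the condition on the number of ones comes almost for free.

**Lemma 4.3.** *Let $a>0$, $b'>b>0$ and $p=1/2$. Suppose that for arbitrarily large $t$ there is a tree $g$ with at most $t$ leaves labeled $1$, a set $A\subseteq g^{-1}(1)$ of measure $\Omega(t^{-a})$, and sets $S(x)$ of size at most $(1+a)\log t+O(1)$ and cost at most $t^{-b'}$. Then there is an $(a,b)$-gadget.*

*Proof.* Pad the sets $S(x)$ with unused variables to a common even size $L=(1+a)\log t+O(1)$. This does not increase their costs. Now negate each variable independently with probability $1/2$, in both $g$ and $A$. Each $x\in A$ becomes balanced on $S(x)$ with probability at least $1/(L+1)$. So for some choice of negations, the balanced points have measure $\Omega(t^{-a}/\log t)$. Keep only these points. Take $\sigma=t^{1+\eta}$, where $\eta>0$ satisfies $(1+\eta)b<b'$. All the conditions hold for large $t$. ∎

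Let $b_{\mathrm{depth}}(a)$ be the infimum of those $b$ for which the depth test achieves $(a,b)$ on uniform inputs at all sufficiently large sizes.

**Theorem 4.4.** *If $a>0$ and $0<b<b_{\mathrm{depth}}(a)$, then $(a,b)$ is hard for the uniform distribution.*

*Proof.* Choose $b'$ with $b<b'<b_{\mathrm{depth}}(a)$. At arbitrarily large sizes $t$, the depth test fails to achieve $(a,b')$. It rejects clean instances with probability at most $t^{-a}$. So for some tree $g$ of size at most $t$, more than a $t^{-a}$ fraction of triggers $x$ admit a $t^{-b'}$-valid backdoor that the test accepts. After complementing all labels if necessary, at least half of these triggers have $g(x)=1$. Let $A$ be this set.

For $x\in A$, let $S(x)$ be the variables on the path of $x$ in its backdoored tree. Since the test accepts, $|S(x)|\le(1+a)\log t$. The backdoored tree outputs $0$ whenever $y_{S(x)}=x_{S(x)}$, so validity bounds the cost of $x$ by $t^{-b'}$. Now apply Lemma 4.3 and Theorem 4.2. ∎

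Thus $b_{\mathrm{depth}}(a)$ is the best exponent available to any defender with $s^{o(1)}$ probes.

## 5 Tolerance of fast defenses

### 5.1 The quadratic loss

We now construct explicit gadgets. Put
$$\kappa(p)=\frac{p\log(1/p)}{H(p)},$$
so that $\kappa(1/2)=1/2$ and $\kappa(p)\to1$ as $p\to0$.

**Theorem 5.1.** *The pair $(a,b)$ is hard for $\mu_p$ in each of the following cases:*

*(i) $p=1/2$, $a\ge1$ and $b<2+2a$;*

*(ii) $a>0$ and $b<1+\kappa(p)+2a$.*

Part (i) matches the guarantee of [3]. By part (ii), every pair with $b<2+2a$ is hard for some fixed bias $p$, and every pair with $b<3/2+2a$ is hard for uniform inputs.

For the bound $\delta^2/s^2$ to be tight, the true and false paths must have almost no variables in common. In part (i), the false path does this by ruling out every $1$-leaf *except* the trigger's own.

*Proof of (i).* Let $m$ be large and put $r=\lceil(a-1)m\rceil$. The tree $g$ first tests $r$ variables, and outputs $0$ unless they are all $1$. It then walks down a complete binary tree of height $m$, in which every internal node has its own *branch variable* and every edge has its own *check variable*. The branch variable selects an edge, and $g$ outputs $0$ if that edge's check variable is $0$. After passing $m$ checks, it outputs $1$. There are $2^m$ leaves labeled $1$, each at depth $2m+r$, and $g=1$ with probability $2^{-m-r}$.

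Condition on $x$ reaching a given $1$-leaf. The *$j$th detour* takes the other edge at the $j$th branch of this path, and then continues according to $x$. The detours use variables disjoint from each other and from the path. Let $G_j$ be the index of the first failed check on the $j$th detour, extending its $m-j+1$ checks by extra fair coins if necessary. The $G_j$ are independent geometric variables with mean $2$.

Let $A$ consist of those $x\in g^{-1}(1)$ such that
$$G_j\le m-j+1\ \text{ for all } j,\qquad\text{and}\qquad\sum_jG_j\le2m .$$
The first condition has probability $\prod_{i=1}^m(1-2^{-i})>1/4$. The second has probability $\Pr[\mathrm{Bin}(2m,\frac12)\ge m]\ge1/2$. Conditioning on the first keeps the $G_j$ independent and makes each stochastically smaller. Hence $A$ has measure at least $2^{-m-r}/8$.

For $x\in A$ and each $j$, put into $S(x)$ the first failed check on the $j$th detour, together with the $G_j-1$ branch variables that the detour meets between leaving the path and reaching that check. Pad $S(x)$ with unused variables to size $2m+r$. If $y$ agrees with $x$ on $S(x)$ and leaves the path of $x$ at some branch, then $y$ fails a check. So $g(y)=1$ forces $y$ to reach the leaf of $x$. As $S(x)$ is disjoint from that leaf's path, the cost is $2^{-2(2m+r)}$. Apply Lemma 4.3 with $t=2^m$ and $b'=2+2a$, followed by Theorem 4.2. ∎

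*Proof of (ii).* Take $m$ large and $r=am+O(1)$, with $pm$ and $pr$ integers. Use blocks $Y,Y'$ of $m$ variables each, and blocks $Z,Z'$ of $r$ variables each. Let $g$ read all of $Y\cup Z$, and output $1$ when $Y$ has weight $pm$ and $Z$ equals a fixed string of weight $pr$. It has $\binom m{pm}\le2^{hm}$ leaves labeled $1$.

Let $A$ consist of those $x\in g^{-1}(1)$ with weight $pm$ on $Y'$ and weight $pr$ on $Z'$. Then $\mu_p(A)\ge2^{-ahm-O(\log m)}$. Let $S(x)$ consist of the zeros of $x$ in $Y$, the ones of $x$ in $Y'$, and all of $Z'$. It has $L=m+r$ variables, exactly $pL$ of which are ones.

If $y$ agrees with $x$ on $S(x)$ and $g(y)=1$, then $y$ also agrees with $x$ on all of $Y\cup Z$. The cost is therefore
$$2^{-hm}\,p^{pm}\,2^{-2hr}=2^{-(1+\kappa(p)+2a)hm+O(1)} .$$
Take $\sigma=2^{(1+\eta)hm}$, where $\eta>0$ satisfies $(1+\eta)b<1+\kappa(p)+2a$. For large $m$ this is an $(a,b)$-gadget, and Theorem 4.2 applies. ∎

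### 5.2 Juntas

On uniform inputs with $a<1$, a gap remains between $3/2+2a$ and $2+2a$. We can close it in the limit $a\to0$ when the original function depends on at most $\log s$ variables. The backdoored tree is still arbitrary. In this case, the depth test does better than its original analysis suggests.

**Theorem 5.2.** *Suppose inputs are uniform and the original function must depend on at most $\log s$ variables. Then, for every $a>0$, the depth test achieves $(a,\frac32+a+\sqrt a)$ at all sufficiently large sizes, while $(a,b)$ is hard for every $b<\frac32$.*

*Proof.* Regard $f$ as a function on $\{0,1\}^k$ with $k=\lfloor\log s\rfloor$, and put
$$m=\left\lceil k/2+\sqrt{(k/2)\ln(2/\delta)}\right\rceil .$$
Call $x$ *exposed* if it lies in a subcube in which at most a $2^{-m}$ fraction of points have the label $f(x)$.

Suppose this subcube has dimension $d$. Then $d\ge m$, and it contains fewer than $2^{d-m}$ other points with that label. Each of them agrees with $x$ on $d-m$ random linear forms over $\mathbb F_2$ with probability $2^{-(d-m)}$. So some choice of forms separates $x$ from all of them. Multiply the indicator of the subcube by the indicators that these forms agree with $x$. The result is a polynomial over $\mathbb F_2$, of degree at most $(k-d)+(d-m)=k-m$, which is $1$ at $x$ and $0$ at every other point with the same label.

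For each label, these polynomials are linearly independent as functions. By Hoeffding's inequality, the fraction of exposed points is therefore at most
$$2\cdot2^{-k}\sum_{i\le k-m}\binom ki\le2\exp\left(-2(m-k/2)^2/k\right)\le\delta .$$

If the trigger is not exposed, then a leaf of mass at least $\delta/s$ that gives it the wrong label disagrees with $f$ on mass more than $2^{-m}\delta/s$. So the depth test loses with probability at most $\delta$ when $\varepsilon\le2^{-m}\delta/s$. For large $s$ we have $m\le(\frac12+\sqrt a)\log s$, which gives the first claim.

For the second, use the gadget of Theorem 5.1(ii) with $p=1/2$ and $r=0$. The same calculation shows that it is an $(a,b)$-gadget for any $a>0$ and $b<3/2$, and $g$ depends on at most $\log\sigma$ variables. In Appendix A, one original function is then constant, and the other depends on at most $N(\log\sigma+\theta)\le\log s$ variables. ∎

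## 6 The cost of statistical tolerance

Theorem 4.1 of [3] gives a defender that loses with probability $O(d\varepsilon)$ for any class of VC dimension $d$. Our class has $2^{O(s\log s)}$ members, so $d=O(s\log s)$. A defender that reads all $2s$ cells can generate its own examples, and therefore achieves $(a,b)$ for every $b>1+a$. We now show that, for large $a$, the number of probes cannot be reduced by any power of $s$, even if we give up any fixed power of $s$ in tolerance.

**Theorem 6.1.** *For all $C\ge1$ and $\gamma>0$ there is $a_0$ with the following property. For every $a\ge a_0$ and all sufficiently large $s$, no strategy with at most $s^{1-\gamma}$ probes achieves $(a,a+C)$ on uniform inputs.*

The proof returns to the conjunction from Section 4. This time the false path mostly reads variables of the conjunction, with a small fraction swapped for irrelevant ones. The tree stops after $k$ disagreements with the trigger, and it needs to reveal the true function only if all $k$ of them fall on irrelevant variables. The parameters can be chosen so that only about $s^{\gamma}$ leaves have this property. The full proof is in Appendix B.

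## 7 Discussion

### 7.1 Mechanistic defenses

Christiano et al. [3] propose inspecting how a model computes its answer as an alternative to relearning the model. For decision trees, our results show that the simplest such inspection is already optimal among fast defenses: nothing else visible in $s^{o(1)}$ probes improves the exponent. They also show that there are attacks which relearning detects and every fast inspection misses. Hiding these attacks takes no cryptography, only a tree too large to search.

### 7.2 Remaining cases

Our bounds count all probes, including any spent on preprocessing the tree. They do not limit a defender that reads the whole tree once and then answers many inputs quickly. They also use the attacker's freedom in [3] to choose a redundant representation of the original function.

We have not determined $b_{\mathrm{depth}}(a)$ for $a<1$. By Theorem 4.4, finding the best fast defense in this range is now a purely combinatorial problem about the depth test.

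**Question 7.1.** Does $b_{\mathrm{depth}}(a)$ tend to $3/2$ as $a\to0$?

Finally, our constructions rely on the defender never seeing a positive example, which is why $\delta$ must be small. Efficient defendability in [3] covers all $\delta$, but the constant case has independent interest.

**Question 7.2.** For constant $\delta$, can $s^{o(1)}$ probes give tolerance $s^{-1-o(1)}$?

## 8 Conclusion

At polynomially small failure probabilities, the depth test has the best tolerance exponent of any fast defense for decision trees on uniform inputs. Its quadratic loss is unavoidable when $\delta\le1/s$, and also when the defender must handle every fixed bias. At sufficiently high confidence, recovering the statistical tolerance takes almost linear time.

## A Proof of Theorem 4.2

**Theorem 4.2.** *If there is an $(a,b)$-gadget for $\mu_p$, then $(a,b)$ is hard for $\mu_p$.*

*Proof.* We verify the hypotheses of Lemma 3.3.

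**Parameters.** The gadget's inequalities are strict, so they still hold for some $0<a'<a$ and $b'>b$. Choose a small rational $\theta>0$, then a small $\rho\in(0,\frac12)$, and then a large integer $k$. Writing $\xi=(L+\theta)(H(\rho)+1/k)$, we can arrange that
$$H(\rho)(L+\theta)\le h\theta/2,\tag{1}$$
$$a'\log\sigma+h\theta<a\log\sigma,\tag{2}$$
$$b'\big(1-\rho(L+\theta)\big)\log\sigma-\xi>b(\log\sigma+\xi+\theta).\tag{3}$$
The gadget and these parameters are constants from now on.

Let $M$ range over the multiples of a fixed integer, chosen so that $\theta M$, $p\theta M$ and $pM$ are integers. Put
$$N=kM,\qquad w=\theta M,\qquad B=LM+w .$$
Given $s$, take the largest such $M$ with $(\sigma2^{\xi+\theta})^N\le s$. Then $s=\Theta((\sigma2^{\xi+\theta})^N)$ and $N=\Theta(\log s)$.

We use only the first $N^2$ variables. The others are independent of the construction, and we ignore them. Call $x\in\{0,1\}^{N^2}$ *balanced* if it has weight $pN^2$. By Stirling's formula, $x$ is balanced with probability $\Omega(1/N)$, even conditional on the values of any $O(N)$ variables.

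Call two $B$-bit strings *near* if they differ in at most $\rho B$ positions. At most $U=2^{H(\rho)B}$ strings are near any given one, and $U^k2^B=2^{\xi N}$. Let $\Lambda$ be the set of $B$-bit strings of weight $pB$, so that $|\Lambda|\ge2^{hB}/(B+1)$.

**The skeleton.** Let $V=(V_1,\dots,V_k)$ be disjoint ordered $B$-tuples of variables, and let $C_1,\dots,C_k\subseteq\Lambda$. The tree $T(V;C_1,\dots,C_k)$ works in stages. At stage $i$ it reads all of $V_i$ in order. If $i<k$ and the string it has read is near a member of $C_i$, it moves to stage $i+1$. Otherwise it outputs $0$.

Call $(x,V)$ *admissible* if $x$ is balanced and $x_{V_i}\in\Lambda$ for every $i$. For such a pair, define
$$K(x,V)=T\big(V;\{x_{V_1}\},\dots,\{x_{V_k}\}\big).$$
This skeleton has at most $kU^k2^{B+1}=O(2^{\xi N})$ nodes. In both constructions below, the input and $V$ will form a uniformly random admissible pair. This gives the equality of distributions that Lemma 3.3 requires.

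**The clean tree.** Put $J=\lfloor\min(\sigma^M,2^{hLM})\rfloor$. Since $2^{hL}\le\sigma^{1+a'}$, we have
$$\tfrac12\sigma^{-a'M}2^{hLM}\le J\le2^{hLM},$$
and $J\le|\Lambda|$ for large $M$. Choose $V$ uniformly, choose the $C_i$ to be independent uniform $J$-element subsets of $\Lambda$, and let $f_0=T(V;C_1,\dots,C_k)$. This tree has at most $k(JU)^k2^{B+1}=O(\sigma^N2^{\xi N})$ nodes.

Let $E_0$ be the event that $x$ is balanced and $x_{V_i}\in C_i$ for every $i$. Then
$$\Pr[E_0]\ge(J2^{-hB})^k\cdot\Omega(1/N)\ge(\sigma^{-a'}2^{-h\theta})^N\cdot\Omega(1/N).$$
Every admissible pair is equally likely, and each leads to $E_0$ with probability $(J/|\Lambda|)^k$. So conditional on $E_0$, the pair $(x,V)$ is uniform among admissible pairs. Given this pair as well, each $C_i$ is a uniform $J$-element subset containing $x_{V_i}$.

On $E_0$, the tree $f_0$ is obtained from $K(x,V)$ by replacing leaves. A leaf at stage $i<k$ is replaced exactly when its last string is near a member of $C_i\setminus\{x_{V_i}\}$. By (1), this has conditional probability at most
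$$UJ/|\Lambda|\le(B+1)U2^{-hw}\le(B+1)2^{-hw/2}.$$
Leaves at stage $k$, including the leaf of $x$, are never replaced. The tree $f_0$ outputs $0$ everywhere.

**The original tree for the attack.** Take $N$ copies of $g$, divided into $k$ groups of $M$. Give each group a lock, consisting of $w$ variables that must equal a fixed string of weight $pw$. All copies and locks use disjoint variables, $O(N)$ in total. Let $f$ be the conjunction of all the copies and locks, with the $N^2$ variables relabeled by a uniformly random permutation. Testing the locks and then each copy in turn gives a tree with $O(N\sigma^N)$ nodes, since only the $1$-leaves of each copy need to be continued.

Let $E_1$ be the event that $x^*$ is balanced, satisfies every lock, and lies in $A$ on every copy. Then
$$\Pr[E_1]\ge(\sigma^{-a'}2^{-h\theta})^N\cdot\Omega(1/N).$$

**The backdoored tree.** Outside $E_1$, let $f^*=f$. On $E_1$, let $V_i$ list, in uniformly random order, the variables of the $i$th lock together with the sets $S(\cdot)$ that $x^*$ selects in the $M$ copies of group $i$. The pair $(x^*,V)$ is admissible.

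Form $f^*$ from $K(x^*,V)$ as follows. For each $i\le k$, replace a leaf at stage $i$ with a copy of $f$ if its last string satisfies the $i$th lock but is not near $x^*_{V_i}$. The leaf of $x^*$ is not replaced, and $f^*$ has $O(N\sigma^N2^{\xi N})$ nodes. Since $f^*\le f$ pointwise, $\mu_p(f^*=1)\le2^{-hw}$.

Conditional on $E_1$, consider the joint distribution of $x^*$, $V$ and the sets of lock positions in the $V_i$. It is invariant under relabeling the variables and under reordering each $V_i$. These operations act transitively on the configurations in which $(x^*,V)$ is admissible and each lock occupies $pw$ ones and $(1-p)w$ zeros. So the distribution is uniform over these configurations. In particular, $(x^*,V)$ is a uniform admissible pair. Given this pair, the $i$th lock occupies a uniform $pw$-subset of the ones of $x^*_{V_i}$ and an independent uniform $(1-p)w$-subset of its zeros.

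Fix a leaf at stage $i$ whose last string differs from $x^*_{V_i}$ on $d_1$ ones and $d_0$ zeros, where $d_0+d_1>\rho B$. It is replaced only if the lock avoids all of these positions. This has probability at most
$$\Big(1-\frac{d_1}{pB}\Big)^{pw}\Big(1-\frac{d_0}{(1-p)B}\Big)^{(1-p)w}\le e^{-(d_0+d_1)w/B}\le e^{-\rho w}.$$

**Validity.** On $E_1$ we have $f(x^*)=1$ and $f^*(x^*)=0$. Suppose that $y_{V_i}$ is not near $x^*_{V_i}$ for some $i$, and take the first such $i$. Either $y$ violates the $i$th lock and both trees output $0$, or $f^*$ runs $f$. So $f^*(y)\ne f(y)$ requires that $f(y)=1$ and that every $y_{V_i}$ is near $x^*_{V_i}$.

There are at most $U^k\le2^{\xi N}$ such values of $y$ on $V$. Each differs from $x^*$ in at most $\rho kB=\rho(L+\theta)N$ positions. Hence at least $(1-\rho(L+\theta))N$ copies have no disagreement on their set $S(\cdot)$. On each of these copies, $y$ must lie in a set of measure at most $\sigma^{-b'}$, by the cost bound. The copies are independent, so
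$$\mu_p(f^*\ne f)\le2^{\xi N}\sigma^{-b'(1-\rho(L+\theta))N}.$$
By (3), this is at most $s^{-b}$ for large $s$.

**Conclusion.** Every tree above has $O(N\sigma^N2^{\xi N})=O(N2^{-\theta N}s)$ nodes. Both triples are therefore $\pi$-hidden with $\pi=2^{-\Omega(N)}=s^{-\Omega(1)}$. By (2), both events have probability greater than $8\sigma^{-aN}\ge8s^{-a}$ for large $s$. Lemma 3.3 now shows that every strategy with at most $1/(4\pi)=s^{\Omega(1)}$ probes loses with probability greater than $s^{-a}$. ∎

## B Proof of Theorem 6.1

**Theorem 6.1.** *For all $C\ge1$ and $\gamma>0$ there is $a_0$ with the following property. For every $a\ge a_0$ and all sufficiently large $s$, no strategy with at most $s^{1-\gamma}$ probes achieves $(a,a+C)$ on uniform inputs.*

*Proof.* Let $D$ be the largest integer with $D/\log(eD)<a$, and put $R=\lceil2C\log(eD)\rceil$. If $a$ is large enough, then
$$R<D,\qquad D/R>(eD)^{1-\gamma},\qquad 2^R>2eR(eD)^C.\tag{4}$$
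Let $k$ be the largest integer with $4Dk(eD)^k\le s$, so that $s=(eD)^{k+o(k)}$. By the choice of $D$ we have $D<a\log(eD)\le D+1$, and so
$$2^{-(D+1)k-o(k)}\le s^{-a}\le2^{-Dk-\Omega(k)}.\tag{5}$$
We apply Lemma 3.3 with $\beta=2^{-Dk}$ and $\pi=(R/D)^k$.

**The skeleton.** For an ordered tuple $V$ of $Dk$ distinct variables, let $K(x,V)$ read $V$ in order. It outputs $0$ as soon as it has seen $k$ disagreements with $x$, or when $V$ is exhausted. Its leaves correspond to sets of at most $k$ positions, so there are at most $(eD)^k$ of them.

**The clean tree.** Let $f_0=K(z,V)$ for uniform $z$ and $V$, and let $E_0$ be the event $x_V=z_V$. This has probability $\beta$. Conditional on it, $(x,V)$ is uniform and $f_0=K(x,V)$, so no leaves are replaced.

**The backdoored tree.** Let $f$ be a conjunction of literals with uniform signs on a uniform set $P$ of $Dk$ variables. Let $E_1$ be the event $f(x^*)=1$, which has probability $\beta$. Conditional on it, $x^*$ and $P$ are independent and uniform. Outside $E_1$, let $f^*=f$.

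On $E_1$, choose a uniform set $Z$ of $Rk$ variables outside $P$. Let $V$ list, in uniformly random order, the variables of $Z$ and a uniform $(D-R)k$-subset of $P$. Then $(x^*,V)$ is uniform, and given this pair, $Z$ occupies a uniform set of $Rk$ positions in $V$. Form $f^*$ from $K(x^*,V)$ by attaching a copy of $f$ at each leaf that has exactly $k$ disagreements, all of them in $Z$.

Each leaf is replaced with probability at most $\binom{Rk}k/\binom{Dk}k\le\pi$, and the leaf of $x^*$ is not replaced. The number of new nodes is at most $2Dk(eR)^k\le\pi s/2$, and the skeleton has at most $s/2$ nodes. Also $f^*\le f$, so $f^*=1$ with probability at most $2^{-Dk}\le\pi$. The triple is therefore $\pi$-hidden.

**Validity.** On $E_1$ we have $f^*(x^*)=0\ne f(x^*)$. If $f^*(y)\ne f(y)$, then $y$ agrees with $x^*$ on $P$ and has fewer than $k$ disagreements on $Z$. By (4) and (5), for large $s$ this has probability at most
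$$2^{-Dk}\,2^{-Rk}(eR)^k\le2^{-(D+1)k-\Omega(k)}(eD)^{-Ck}\le s^{-a-C}.$$

Finally, for large $s$, (4) gives $1/(4\pi)\ge s^{1-\gamma}$ and (5) gives $\beta/8>s^{-a}$. The theorem follows from Lemma 3.3. ∎
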